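# Quadratic Convergence of a DC Proximal Newton Algorithm from a Cold Start at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a difference of convex (DC) proximal Newton algorithm for generalized linear models with $n$ sub-Gaussian observations, $d$ variables and $s$ nonzero coefficients. Li et al. (2017) attain an oracle-type rate in $\mathcal O(T+\log\log n\cdot\log\log d)$ Newton steps, where $T$ is finite but unquantified. Their analysis requires a Hessian smoothness condition. We show that this condition fails for logistic regression unless $n\gtrsim(s\log(ed/s))^{4/3}$, and we dispense with it.

Our algorithm starts at zero and needs only $n\gtrsim s\log(ed/s)$. It attains an oracle-type rate with $\mathcal O(\log\log n+\log\log d)$ weighted Lasso problems or, under another schedule, with $\lceil\log_2\log_2(n/s)\rceil$ Hessians. For bounded responses and slightly rounded $\ell_1$, MCP or SCAD regularizers, it also converges quadratically to a local minimizer: precision $\varepsilon$ takes $\mathcal O(\log\log(nd))$ gradient steps and $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Hessians. The proof uses a leave-one-out analysis of the Newton errors.

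## 1 Introduction

Let $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, be independent observations from a generalized linear model (GLM) with cumulant function $\psi$. Its parameter $\theta^*$ has at most $s$ nonzero entries, where $1\le s\le d$. We estimate $\theta^*$ through the problem

$$\min_{\theta\in\mathbb R^d}\ \mathcal L(\theta)+\mathcal R(\theta),\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\big[\psi(x_i^\top\theta)-y_ix_i^\top\theta\big].\tag{1.1}$$

Nonconvex choices of $\mathcal R$ avoid the bias that the $\ell_1$ norm puts on large coefficients. Examples are SCAD (Fan and Li, 2001), MCP (Zhang, 2010a) and capped $\ell_1$ (Zhang, 2010b).

Write $\ell=\log(ed/s)$. The minimax squared error has order $s\ell/n$ (Abramovich and Grinshtein, 2016), so $n\asymp s\ell$ is the smallest sample size at which accurate estimation is possible.

**Related Work:** First order algorithms for (1.1) converge linearly to statistically accurate points (Wang et al., 2014; Loh and Wainwright, 2015; Fan et al., 2018). For linear regression, Feng and Zhang (2019) obtain the squared error $(s+s'\ell)/n$, where $s'$ counts the weak coefficients. Ndaoud (2020) obtains signal-adaptive rates by hard thresholding.

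The closest work is Li et al. (2017). They apply the proximal Newton method of Lee et al. (2014) to each stage of the convex relaxation of Zhang (2010b). Under a restricted Lipschitz condition on the Hessian, they reach the error $\sqrt{s/n}+\sqrt{s'\log d/n}$ in

$$\mathcal O\big(T+\log\log(1/\varepsilon)\cdot\log\log d\big),\qquad\varepsilon\asymp n^{-1/2},\tag{1.2}$$

steps. Each step uses a new Hessian and solves a weighted Lasso problem. The time $T$ to enter the region of quadratic convergence is only shown to be finite.

Later sparse Newton methods also rely on a Lipschitz Hessian for their fast rates (Zhou et al., 2021; Garber, 2025). Karimireddy et al. (2018) avoid this condition and obtain linear convergence. Zou et al. (2025) prove quadratic convergence when $n\asymp d$ for smooth, strongly convex regularizers. Their starting point is the exact solution of a problem that differs in $o(n^{1/3})$ observations.

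**Motivation:** The restricted Lipschitz constant of the Hessian grows with the dimension, because a sparse direction can align with a single observation. When $n\asymp s\ell$, it can be of order $\sqrt n$ (Proposition 4.1). The classical region of quadratic convergence is then far smaller than the statistical error, and the argument behind (1.2) does not apply.

**Our Contribution:** We prove three results for a variant of the algorithm of Li et al. (2017). All of them hold from $\theta=0$ whenever $n\gtrsim s\ell$, with no Hessian smoothness assumption.

1. For bounded responses and rounded regularizers, the $t$-th Newton iterate is within $2^{-2^t}$ of a local minimizer of (1.1), after a warm start of $\mathcal O(\log\log(nd))$ gradient steps (Theorem 3.1). This rate holds for the nonconvex problem itself, and not only within one convex stage.
2. For the exact capped $\ell_1$, MCP and SCAD regularizers, an oracle-type rate is reached with $\mathcal O(1)$ gradient steps and $\mathcal O(\log\log n+\log\log d)$ weighted Lasso problems (Theorem 3.3). Thus $T$ disappears from (1.2) and the product becomes a sum.
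3. Under another schedule, the same rate needs only $\lceil\log_2\log_2(n/s)\rceil$ Hessians, whatever the value of $d$.

We know of no earlier doubly logarithmic bound from a cold start at this sample size.

Several of our tools come from earlier work. Leave-one-out analysis was developed for M-estimators by El Karoui et al. (2013) and for gradient iterates by Ma et al. (2020). Rahnama Rad and Maleki (2020) and Auddy et al. (2023) linearize the effect of deleting an observation and smooth the regularizer. We also use the normal map of Robinson (1992). The new step is to show that the Newton error and its sensitivity to each observation jointly satisfy a quadratic recursion.

**Organization:** Section 2 describes the algorithm and Section 3 states the results. Section 4 discusses Hessian smoothness and the limits of our theory. Section 5 derives the theorems from lemmas that are proved in the Appendix.

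**Notations:** The matrix $X$ has rows $x_i^\top$, and $\mathcal S=\operatorname{supp}(\theta^*)$. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_0$ for the number of nonzero entries, $\|v\|_H^2=v^\top Hv$, and $\|r\|_n=\|r\|/\sqrt n$ for $r\in\mathbb R^n$. Scalar functions act on vectors entrywise.

## 2 DC Proximal Newton Algorithm

We consider regularizers of the form

$$\mathcal R(\theta)=\mathcal P(\theta)-\sum_jq(\theta_j),\qquad\mathcal P(\theta)=\sum_jp_h(\theta_j),$$

where $p_h$ and $q$ are even convex functions vanishing at zero. For a width $0\le h\le\lambda/2$, the first is given by

$$p_h'(t)=\lambda-(\sqrt h-\sqrt t)_+^2,\qquad t>0.$$

The *exact* regularizers have $h=0$, so that $\mathcal P=\lambda\|\cdot\|_1$, and $q=q_0$ as follows.

| Regularizer | $q_0'(t)$ for $t\ge0$ |
|---|---|
| $\ell_1$ | $0$ |
| capped $\ell_1$ | $\lambda\,\mathbb 1(t>\beta\lambda)$ |
| MCP | $\min\{\lambda,\,t/\beta\}$ |
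| SCAD | $\min\{\lambda,\,(t-\lambda)_+/(\beta-1)\}$ |

The *rounded* $\ell_1$, MCP and SCAD regularizers have $h>0$ and $q'(t)=\frac1{2h}\int_{t-h}^{t+h}q_0'$. For $\beta\ge2$ they satisfy

$$|q'-q_0'|\le h,\qquad 0\le q''\le2/\beta,\qquad q''\text{ is }(1/h)\text{-Lipschitz}.\tag{2.1}$$

Rounding keeps the kink at zero, so solutions remain exactly sparse. Its purpose is to smooth the proximal map $\eta=(I+\partial p_h)^{-1}$. This map is odd. It equals $0$ on $[0,\lambda-h]$, $(z-\lambda+h)^2/(4h)$ on $[\lambda-h,\lambda+h]$, and $z-\lambda$ beyond. Hence $0\le\eta'\le1$, and $\eta'$ is $(1/h)$-Lipschitz.

Every update solves a convex problem of the form

$$\Phi(\vartheta,H,\zeta)=\operatorname*{argmin}_\theta\ (\nabla\mathcal L(\vartheta)-\zeta)^\top\theta+\tfrac12\|\theta-\vartheta\|_H^2+\mathcal P(\theta).\tag{2.2}$$

The algorithm has three components.

**(I) The gradient warm start** takes $T_0$ proximal gradient steps, for which $H=\mu I$.

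**(II) The convex Newton phase** takes $T_1\ge0$ proximal Newton steps for $\mathcal L+\mathcal P$.

**(III) The DC Newton rounds** each build one quadratic model of $\mathcal L$. They then apply several stages of the DC algorithm (Pham Dinh and Le Thi, 1997) to that model.

---
**Algorithm 1** DC Proximal Newton Algorithm from a Cold Start

**Initialize:** $\theta\leftarrow0$.

**(I)** Repeat $T_0$ times: $\theta\leftarrow\Phi(\theta,\mu I,q'(\theta))$.

**(II)** Repeat $T_1$ times: $\theta\leftarrow\Phi(\theta,\nabla^2\mathcal L(\theta),0)$.

**(III)** For rounds $t=0,1,2,\dots$:

- Set $\theta^{(t)}\leftarrow\theta$ and $H\leftarrow\nabla^2\mathcal L(\theta^{(t)})$.
- Repeat $K_t=2^t+3$ times: $\theta\leftarrow\Phi(\theta^{(t)},H,q'(\theta))$.
---

**Remark 2.1.** *When $h=0$ and $H$ is a Hessian, (2.2) is a weighted least squares Lasso problem with a linear term. Like Li et al. (2017), we count such problems as solved exactly. We nest the two loops in the opposite order to theirs, so $\psi'$ and $\psi''$ are evaluated only once per round. This order is common in software (Breheny and Huang, 2011). No line search is used.*

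## 3 Computational and Statistical Theories

Our first assumption describes the data.

**Assumption 1.** *The pairs $(x_i,y_i)$ are i.i.d., and $\|\theta^*\|\le B$ with $B\ge1$. For every unit vector $v$,*

$$\mathbb E\exp\{(v^\top x_i)^2/a^2\}\le2,\qquad\mathbb E(v^\top x_i)^2\ge c_{\min}>0.$$

*Moreover, $0<\psi''\le M$, $|\psi'''|\le M$, and $\mathbb E[e^{t(y_i-\psi'(x_i^\top\theta^*))}\mid x_i]\le e^{Mt^2/2}$ for all real $t$.*

The last condition follows from the bound on $\psi''$ in a GLM with unit scale. The coordinates of $x_i$ may be dependent. The second assumption fixes the tuning in terms of one large constant $A$.

**Assumption 2.** *The step parameter $\mu\ge22Ma^2$ is a fixed constant, and*

$$A\sqrt{\ell/n}\le\lambda\le\frac1{A\sqrt s},\qquad\beta\ge A.$$

Such a $\lambda$ exists exactly when $n\ge A^4s\ell$. The choice $\lambda=A\sqrt{\log(ed)/n}$ does not use $s$ and is allowed when $n\ge A^4s\log(ed)$.

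**Assumption 3.** *We have $0\le h\le\lambda/2$ and $|q'(t)|\le\min\{\lambda,|t|/\beta\}$ for all $t$.*

We call $q$ *unbiased* if also $q'(t)=\lambda\operatorname{sign}(t)$ for $|t|\ge2\beta\lambda$. All regularizers of Section 2 satisfy Assumption 3, and all the nonconvex ones are unbiased. The last assumption is used only in Theorem 3.1.

**Assumption 4.** *We have $|\psi''''|\le M$, and almost surely $|y_i-\psi'(t)|\le M$ for all $t$. The regularizer is rounded $\ell_1$, MCP or SCAD with $h\ge h_0/\sqrt n$, where $h_0>0$ is any fixed constant.*

Logistic regression satisfies these conditions on $\psi$ and $y_i$.

We call $a,c_{\min},M,B,\psi,\mu,h_0$ the *model constants*. The letters $C,C_1,\dots$ denote positive numbers that depend only on them, and never on $A$. **Throughout, $A$ exceeds a threshold that depends only on the model constants.** We fix a confidence parameter $\nu\in[1,n/A]$.

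### 3.1 Computational Theory

The KKT residual of the exact regularizer is

$$\omega(\theta)=\min_{\xi\in\lambda\partial\|\theta\|_1}\|\nabla\mathcal L(\theta)+\xi-q_0'(\theta)\|_\infty .$$

**Theorem 3.1** (Quadratic Convergence). *Suppose Assumptions 1–4 hold, $T_0\ge A\log\log(nd)$ and $T_1=0$. With probability at least $1-e^{-\nu}-(nd)^{-5}$, every subproblem has a unique solution, and (1.1) has a strict local minimizer $\bar\theta$ such that for all $t\ge0$,*

$$\|\theta^{(t)}-\bar\theta\|+\max_{i\le n}|x_i^\top(\theta^{(t)}-\bar\theta)|\le2^{-2^t}.$$

*Moreover, $\omega(\theta^{(t)})\le2h+2^{-2^t}$ for all $t\ge1$.*

The proof is in Section 5.2. The theorem has three consequences.

(1) Precision $\varepsilon<1/2$ takes $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Hessians. The total number of gradient evaluations of $\mathcal L$ is $\mathcal O(\log\log(nd)+\log\log(1/\varepsilon))$.

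(2) The stopping rule of Li et al. (2017) is a KKT residual of at most $\varepsilon\asymp n^{-1/2}$. Rounding fits within this tolerance. With $h=\varepsilon/4$, we have $\omega\le\varepsilon$ for the *exact* $\ell_1$, MCP or SCAD regularizer after $\lceil\log_2\log_2(2/\varepsilon)\rceil$ rounds.

(3) For rounded $\ell_1$, the stages of a round coincide, so a round is a single proximal Newton step. For MCP and SCAD, precision $\varepsilon$ takes $\mathcal O(\log(1/\varepsilon))$ stages in total.

Without rounding, we can still bound the length of the convex phase.

**Proposition 3.2** (Exact $\ell_1$). *Suppose Assumptions 1–3 hold with $h=0$ and $T_0\ge A$, and put $\sigma=\lambda\sqrt s$. With probability at least $1-e^{-n\sigma^2}$, the iterate of Phase (II) is within $\varepsilon<1/2$ of the unique minimizer of $\mathcal L+\lambda\|\cdot\|_1$ after at most*

$$\log_2\log_2n+\frac{2\log n}{\log(1/\sigma)}+\log_2\log_2(1/\varepsilon)+3$$

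*steps.*

The proof is in Appendix C.2. For $\lambda\asymp\sqrt{\ell/n}$, the middle term is bounded when $n\ge(s\ell)^{1+c}$ with $c>0$ fixed. It has order $\log n$ when $n\asymp s\ell$. Theorem 3.1 removes this term for rounded regularizers.

### 3.2 Statistical Theory

Define the target error

$$\mathcal E_*=\sqrt{\frac{s+\nu}n}+\Big(\sum_{j:\,|\theta_j^*|\le3\beta\lambda}\min\{(\theta_j^*)^2,\lambda^2\}\Big)^{1/2}.$$

We measure the estimation error and the false discoveries together by

$$N(\theta)=\|\theta-\theta^*\|+\lambda\,|\operatorname{supp}(\theta)\setminus\mathcal S|^{1/2}.$$

**Theorem 3.3.** *Suppose Assumptions 1–3 hold, $q$ is unbiased, $T_0\ge A$ and $T_1\ge0$. With probability at least $1-e^{-\nu}$, every subproblem has a unique solution, and for all $t\ge0$,*

$$N(\theta^{(t)})\le C\big(2^{-2^{T_1}}+\lambda\sqrt s\big)\,2^{-2^t}+C\mathcal E_*.$$

The proof is in Section 5.3. It needs neither rounding nor bounded responses. With $T_0=\lceil A\rceil$, each of the following schedules gives $N(\theta^{(t)})\le C\mathcal E_*$.

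(1) *Few subproblems.* Take $T_1=\lceil\log_2\log_2n\rceil$ and $t=\lceil\log_2\log_2(\lambda\sqrt n)\rceil$. Phases (II) and (III) then solve $T_1+2^t+3t-1$ subproblems. For $\lambda\lesssim\sqrt{\log d/n}$, this number is

$$\log_2\log_2n+\mathcal O(\log\log d).$$

(2) *Few Hessians.* Take $T_1=0$ and $t=\lceil\log_2\log_2(n/s)\rceil$. The whole run then uses $t$ Hessians and $t+\mathcal O(1)$ gradients of $\mathcal L$.

Let $s'$ be the number of nonzero coefficients of size at most $3\beta\lambda$. For $\lambda\asymp\sqrt{\ell/n}$,

$$\mathcal E_*\lesssim\sqrt{\frac{s+\nu}n}+\sqrt{\frac{s'\log(ed/s)}n}.$$

This is the rate that Feng and Zhang (2019) obtain for linear regression. Compared with Li et al. (2017), $\log d$ becomes $\log(ed/s)$, and a coefficient smaller than $\lambda$ costs only its own size. Letting $t\to\infty$ shows that, for MCP and SCAD, the local minimizer of Theorem 3.1 satisfies $\|\bar\theta-\theta^*\|\le C\mathcal E_*$.

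## 4 Discussions and Future Work

### 4.1 The cost of Hessian smoothness

Let $L$ be the restricted Lipschitz constant of the Hessian in Assumption 2 of Li et al. (2017). We read the squared norm in that assumption as a misprint for the norm, as their text indicates. Their Assumption 3 and equation (3.1) require $L\lambda\sqrt s=\mathcal O(1)$.

**Proposition 4.1.** *Consider logistic regression with $x_i\sim\mathcal N(0,I_d)$, $\|\theta^*\|=1$ and $\|\theta^*\|_0=s$, where $n\to\infty$ and $d/s\to\infty$. Suppose that*

$$|v^\top(\nabla^2\mathcal L(\theta^*+tv)-\nabla^2\mathcal L(\theta^*))v|\le L|t|$$

*for all $s$-sparse unit vectors $v$ and all sufficiently small $t$. Then, for an absolute constant $c>0$ and with probability tending to one,*

$$L\ge c\,\frac{(s\ell)^{3/2}}n-\frac{\log n}{\sqrt n}.$$

The proof is in Appendix D. Since $\lambda\gtrsim\sqrt{\ell/n}$, those assumptions force $n\gtrsim(s\ell)^{4/3}$. So although Theorem 3.7 of Li et al. (2017) is stated for $n\gtrsim s\log d$, its proof does not cover that whole range. Our results do.

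### 4.2 Limitations and extensions

Li et al. (2017) state their local theory deterministically, for general losses. Ours is for random designs and bounded $\psi''$, so it excludes Poisson regression. We replace their line search phase and do not bound its length. Our counts concern evaluations of the loss and convex subproblems, and not arithmetic operations. We do not know whether Theorem 3.1 holds with $h=0$.

## 5 Proofs of Main Results

### 5.1 Preliminaries

Put $\tau=A^{-1/2}$ and $m=\lfloor n/(A\ell)\rfloor$. Assumption 2 gives

$$n\ge A^4s\ell,\qquad m\ge s,\qquad\lambda^2m\ge A/2,\qquad\lambda\sqrt s\le\tau^2,\qquad\mathcal E_*\le3\tau.$$

Any quantity of the form $C\tau$ can be made small by the choice of $A$.

We call $v$ *sparse* if $\|v\|_0\le4m$. Define

$$\|z\|_*=\max_{|U|\le4m}\|z_U\|,\qquad\Theta=\{\theta:\|\theta\|_0\le m,\ \|\theta-\theta^*\|\le B\}.$$

Then $\|z\|_\infty\le\|z\|_*\le\|z\|$, and $|z^\top v|\le\|z\|_*\|v\|$ for sparse $v$. The closed set $\Theta$ contains $0$ and $\theta^*$. For a set $U$ of coordinates, put

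$$\Gamma(U)=s+\nu+\ell\,|U\setminus\mathcal S|.$$

If $|U\setminus\mathcal S|\le4m$, then $\Gamma(U)\le6\tau^2n$.

Let $\mathcal L_0=\mathcal L$. For $i\ge1$, let $\mathcal L_i$ be $\mathcal L$ with its $i$-th summand deleted and the factor $1/n$ kept. Statements about $\mathcal L_i$ are made for $i=0$, and under Assumption 4 for all $0\le i\le n$.

**Lemma 5.1.** *With probability at least $1-e^{-\nu}$, the following bounds hold for all sparse $v$, all $r\in\mathbb R^n$, all $k\le n$ and all $|U|\le4m$:*

$$\|Xv\|_n\le C\|v\|,\qquad\|X^\top r/n\|_*\le C\|r\|_n,\qquad\|x_k\|_*\le C\tau\sqrt n,\tag{5.1}$$

$$\|\nabla\mathcal L(\theta^*)_U\|\le C\sqrt{\Gamma(U)/n},\qquad\|\nabla\mathcal L_i(\theta^*)\|_*\le C\tau,\tag{5.2}$$

$$\big\|\min\{|Xv|^2,|Xv|\}\big\|_n\le C\|v\|^2+C\|v\|\sqrt{\Gamma(\operatorname{supp}v)/n}.\tag{5.3}$$

*On the same event, for a number $\rho\in(0,\mu)$ depending only on the model constants, and for every $\vartheta$ on a segment between two points of $\Theta$,*

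$$\rho\|v\|^2\le v^\top\nabla^2\mathcal L_i(\vartheta)v\le\mu\|v\|^2,\qquad\|\nabla^2\mathcal L_i(\vartheta)v\|_*\le\mu\|v\|.\tag{5.4}$$

We work on this event from now on. Let $\Phi_i$ be the map (2.2) for the loss $\mathcal L_i$.

**Lemma 5.2** (Sparsity). *Let $\vartheta\in\Theta$, $H\in\{\mu I,\nabla^2\mathcal L_i(\vartheta)\}$ and $\|\zeta\|\le2B$. Then $\Phi_i(\vartheta,H,\zeta)$ exists, is unique, and has fewer than $m$ nonzero entries.*

This applies to $\zeta=q'(\theta)$ for every $\theta\in\Theta$. The next lemma describes the gradient step $G_i(\theta)=\Phi_i(\theta,\mu I,q'(\theta))$. Put $\gamma=\rho/(2\mu)$.

**Lemma 5.3.** *The map $G_i$ sends $\Theta$ into itself, and for $\theta\in\Theta$,*

$$\|G_i(\theta)-\theta^*\|\le(1-\gamma)\|\theta-\theta^*\|+C\tau,\qquad N(G_i(\theta))\le C(\|\theta-\theta^*\|+\tau).$$

*If $q$ is twice continuously differentiable with $|q''|\le2/\beta$, then $G_i$ is a $(1-\gamma)$-contraction on $\Theta$. Its fixed point $\bar\theta^i$ is a strict local minimizer of $\mathcal L_i+\mathcal R$, and $N(\bar\theta^i)\le C\tau$.*

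Both theorems reduce to the following recursion.

**Lemma 5.4.** *Let $b\ge1$, $\alpha_0\le1/(8b)$ and $0\le\epsilon\le1/(16b^2)$. As long as the nonnegative numbers $\alpha_t$ obey*

$$\alpha_{t+1}\le b(\alpha_t^2+\epsilon)+2^{-2^t-2}\alpha_t,$$

*they satisfy $\alpha_t\le2\alpha_0\,2^{-2^t}+2b\epsilon$.*

Lemmas 5.1–5.4 are proved in Appendix A.

### 5.2 Proof of Theorem 3.1

We run Algorithm 1 on each of the losses $\mathcal L_0,\dots,\mathcal L_n$. Bold letters denote families $\boldsymbol\theta=(\theta^0,\dots,\theta^n)$ of simultaneous iterates. The point in the theorem is $\bar\theta=\bar\theta^0$. Put

$$\bar\xi^i=q'(\bar\theta^i)-\nabla\mathcal L_i(\bar\theta^i)\in\partial\mathcal P(\bar\theta^i),\qquad\bar z^i=\bar\theta^i+\bar\xi^i,$$

so that $\bar\theta^i=\eta(\bar z^i)$. The linearized optimality conditions are controlled by the next lemma.

**Lemma 5.5.** *Suppose $v^\top Hv\ge\frac\rho2\|v\|^2$ and $\|Hv\|_*\le2\mu\|v\|$ for all sparse $v$. Let $D$ be diagonal with entries in $[0,1]$, at most $4m$ of them nonzero. Then $J=HD+I-D$ is invertible, and $\|J^{-1}g\|_*\le C\|g\|_*$ for all $g$.*

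By (2.1) and (5.4), and because $\eta'$ vanishes wherever $\eta$ does, the lemma applies to

$$\bar H_i=\nabla^2\mathcal L_i(\bar\theta^i)-\operatorname{diag}q''(\bar\theta^i),\qquad D_i=\operatorname{diag}\eta'(\bar z^i),\qquad J_i=\bar H_iD_i+I-D_i.$$

**The independence event.** The point $\bar\theta^i$ is the limit of the iteration $G_i$ started at zero. Hence the $i$-th run, $\bar\theta^i$ and $J_i^{-1}$ are functions of the observations other than the $i$-th. To define them for all data, set each to zero when its construction fails. They are then independent of $x_i$.

Let $\Lambda_t=2^t\sqrt{\log(nd)}$. We require, for every $i\ge1$,

$$|x_i^\top v|\le3a\Lambda_t\|v\|\tag{5.5}$$

for the following vectors $v$:

- with $t=0$, the rows of $J_i^{-1}$ and the vectors $J_i^{-\top}D_ix_k$ for $k\ne i$;
- for every $t\ge0$, the vectors $\theta^i-\bar\theta^i$, where $\theta^i$ is one of the $K_t+1$ iterates of round $t$, including its starting point.

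By Assumption 1, each inequality fails with probability at most $2(nd)^{-9\cdot4^t}$. The total failure probability is at most

$$2n(n+d)(nd)^{-9}+2n\sum_{t\ge0}(2^t+4)(nd)^{-9\cdot4^t}\le(nd)^{-5}.$$

We now assume (5.5) as well. The next lemma says that deleting one observation has a small effect on every coordinate and on every other fitted value.

**Lemma 5.6.** *For $i\ge1$, corresponding gradient iterates of runs $0$ and $i$ are within $C\tau/\sqrt n$ of each other, and so are $\bar\theta^0$ and $\bar\theta^i$. Moreover,*

$$\kappa_i:=\frac{\|\bar z^0-\bar z^i\|_\infty}h+\max_{k\ne i}|x_k^\top(\bar\theta^0-\bar\theta^i)|\le\frac{C\Lambda_0}{\sqrt n}.$$

We track the optimization error and its sensitivity to a deletion:

$$E_1(\boldsymbol\theta)=\max_i\|\theta^i-\bar\theta^i\|,\qquad E_2(\boldsymbol\theta)=\max_i\|(\theta^0-\bar\theta^0)-(\theta^i-\bar\theta^i)\|.$$

We combine them into

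$$V_t(\boldsymbol\theta)=\Lambda_tE_1(\boldsymbol\theta)+\tau\sqrt n\,E_2(\boldsymbol\theta).$$

This quantity controls all fitted values. For $m$-sparse iterates of round $t$, and for all $i\ge0$ and $k\ge1$, (5.1) and (5.5) give

$$|x_k^\top(\theta^i-\bar\theta^i)|\le|x_k^\top(\theta^k-\bar\theta^k)|+2\|x_k\|_*E_2(\boldsymbol\theta)\le CV_t(\boldsymbol\theta).\tag{5.6}$$

**Lemma 5.7** (Quadratic Recursion). *Let $\boldsymbol\vartheta$ be the starting family of round $t$, and let $\boldsymbol\theta\mapsto\boldsymbol\theta^+$ be a stage of that round. There is a constant $C_1\ge1$ with the following property. If all $\vartheta^i,\theta^i$ lie in $\Theta$ and $V_t(\boldsymbol\vartheta)\le1/C_1$, then*

$$V_t(\boldsymbol\theta^+)\le C_1V_t(\boldsymbol\vartheta)^2+\tfrac12V_t(\boldsymbol\theta).$$

*Moreover, the subgradient $\xi$ of $\mathcal P$ in the optimality condition for $\theta^{+,0}$ satisfies $\|\xi-\bar\xi^0\|_\infty\le C(V_t(\boldsymbol\vartheta)^2+V_t(\boldsymbol\theta))$.*

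Lemmas 5.5–5.7 are proved in Appendix B.

**Conclusion.** Put $\alpha_t=V_t(\boldsymbol\theta^{(t)})$. Lemmas 5.3 and 5.6 and the choice of $T_0$ give

$$\alpha_0\le2B\Lambda_0(1-\gamma)^{T_0}+C\tau^2\le C\tau.$$

By Lemma 5.7, the family obtained after $j$ stages of round $t$ satisfies

$$V_t\le2C_1\alpha_t^2+2^{-j}\alpha_t.\tag{5.7}$$

Since $V_{t+1}\le2V_t$ and $K_t=2^t+3$, we obtain $\alpha_{t+1}\le4C_1\alpha_t^2+2^{-2^t-2}\alpha_t$. Lemma 5.4 then yields $\alpha_t\le C\tau2^{-2^t}$.

Along this induction, (5.7) stays below $C\tau$. As $\|\bar\theta^i-\theta^*\|\le C\tau$, Lemma 5.2 shows that every iterate lies in $\Theta$. So the hypotheses of Lemma 5.7 hold at each stage. The first claim now follows from (5.6).

For the second claim, apply the last part of Lemma 5.7 to the final stage of round $t-1$. By (5.7), some $\xi\in\partial\mathcal P(\theta^{(t)})$ satisfies $\|\xi-\bar\xi^0\|_\infty\le C\tau2^{-2^t}$. Subtracting the optimality condition at $\bar\theta$ and using (5.4) gives

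$$\|\nabla\mathcal L(\theta^{(t)})+\xi-q'(\theta^{(t)})\|_\infty\le(\mu+1)\|\theta^{(t)}-\bar\theta\|+\|\xi-\bar\xi^0\|_\infty\le2^{-2^t}.$$

Each $\xi_j$ is within $h$ of $\lambda\partial|\theta_j^{(t)}|$, and $|q'-q_0'|\le h$. Hence $\omega(\theta^{(t)})\le2h+2^{-2^t}$. $\square$

### 5.3 Proof of Theorem 3.3

Let $\theta_j^\circ=\theta_j^*\,\mathbb 1(|\theta_j^*|>\lambda)$ and $\zeta^\circ=\lambda\operatorname{sign}(\theta^\circ)$. Since $h\le\lambda$, we have $\zeta^\circ\in\partial\mathcal P(\theta^\circ)$. Also $\|\theta^\circ-\theta^*\|\le\mathcal E_*$.

The following lemma, proved in Appendix C.1, takes the place of Hessian smoothness.

**Lemma 5.8.** *If $\vartheta\in\Theta$ and $\|\zeta\|\le2B$, then $\theta^+=\Phi(\vartheta,\nabla^2\mathcal L(\vartheta),\zeta)$ satisfies*

$$N(\theta^+)\le C\big(N(\vartheta)^2+\mathcal E_*+\|\zeta-\zeta^\circ\|\big).$$

By Lemma 5.3, Phase (I) ends with $N\le C\tau$. In Phase (II) we have $\|\zeta-\zeta^\circ\|\le\lambda\sqrt s$. Lemmas 5.8 and 5.4, with $\epsilon=\mathcal E_*+\lambda\sqrt s$, give

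$$N(\theta^{(0)})\le C\big(\tau2^{-2^{T_1}}+\lambda\sqrt s+\mathcal E_*\big)\le C\tau.\tag{5.8}$$

For Phase (III), we bound $|q'(\theta_j)-\zeta_j^\circ|$ in three cases.

- If $|\theta_j^*|\le\lambda$, it is at most $(|\theta_j-\theta_j^*|+|\theta_j^*|)/\beta$.
- If $\lambda<|\theta_j^*|\le3\beta\lambda$, it is at most $2\lambda$.
- If $|\theta_j^*|>3\beta\lambda$, it vanishes unless $|\theta_j-\theta_j^*|>\beta\lambda$. So it is at most $2|\theta_j-\theta_j^*|/\beta$.

Hence $\|q'(\theta)-\zeta^\circ\|\le2\|\theta-\theta^*\|/\beta+2\mathcal E_*$. As $\beta\ge A$, Lemma 5.8 shows that each stage of round $t$ satisfies

$$N(\theta^+)\le C_2\big(N(\theta^{(t)})^2+\mathcal E_*\big)+\tfrac12N(\theta)$$

for some $C_2\ge1$. Thus $\alpha_t=N(\theta^{(t)})$ obeys $\alpha_{t+1}\le2C_2(\alpha_t^2+\mathcal E_*)+2^{-K_t}\alpha_t$. Lemma 5.4 and (5.8) give the stated bound.

In both inductions $N$ stays below $C\tau$. By Lemma 5.2, every iterate therefore lies in $\Theta$, as Lemma 5.8 requires. $\square$

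## A Proof of Preliminary Results

### A.1 Proof of Lemma 5.1

For each $U\supseteq\mathcal S$, take a $1/4$-net of the unit sphere of $\mathbb R^U$ with at most $9^{|U|}$ points. There are at most $(ed/j)^j\le e^{j\ell+s}$ such sets with $|U\setminus\mathcal S|=j$. Their nets contain at most $e^{4s+4j\ell}$ points in total. Therefore

$$\sum_{U\supseteq\mathcal S}9^{|U|}e^{-6\Gamma(U)}\le e^{-6\nu}\sum_{j\ge0}e^{-2s-2j\ell}\le e^{-\nu}/3.\tag{A.1}$$

We use three events.

*Upper bounds on subsets of observations.* For a fixed unit vector $v$ and a nonempty $I\subseteq\{1,\dots,n\}$, Markov's inequality gives

$$\mathbb P\Big(\sum_{k\in I}(x_k^\top v)^2>a^2(|I|+t)\Big)\le2^{|I|}e^{-|I|-t}\le e^{-t}.$$

Take $t=2|I|\log(en/|I|)+6\Gamma(U)$, and note that $\sum_Ie^{-2|I|\log(en/|I|)}\le\sum_{p\ge1}e^{-p}\le1$. Passing from a net to its sphere costs a factor $(4/3)^2$. So by (A.1), outside an event of probability $e^{-\nu}/3$,

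$$\sum_{k\in I}(x_k^\top v)^2\le11a^2\Big(|I|\log\frac{en}{|I|}+\Gamma(\operatorname{supp}v)\Big)\|v\|^2\quad\text{for all }v\text{ and }I.\tag{A.2}$$

*Lower bound.* For a fixed unit vector $v$, Bernstein's inequality shows that $\|Xv\|_n^2$ is within $c_{\min}/4$ of its mean, except with probability $2e^{-n/C}$. The nets with $|U\setminus\mathcal S|\le4m$ have at most $e^{Cn/A}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. Since $\nu\le n/A$, outside an event of probability $e^{-\nu}/3$,

$$\|Xv\|_n^2\ge\tfrac12c_{\min}\|v\|^2\quad\text{for all sparse }v.\tag{A.3}$$

*Noise.* Condition on a design satisfying (A.2). For a net point $v$ with $|U\setminus\mathcal S|\le4m$, the variable $v^\top\nabla\mathcal L(\theta^*)$ is centered and sub-Gaussian with variance parameter $M\|Xv\|_n^2/n\le C/n$. It exceeds $C\sqrt{\Gamma(U)/n}$ with probability at most $e^{-6\Gamma(U)}$. By (A.1), the first bound of (5.2) fails with probability at most $e^{-\nu}/3$.

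The rest is deterministic. Taking $|I|=n$ in (A.2) gives $\|Xv\|_n^2\le22a^2\|v\|^2$ for sparse $v$. This proves the first bound of (5.1), and the second follows by duality. It also proves both upper bounds in (5.4), using the Cauchy–Schwarz inequality for the last.

Taking $|I|=1$ and using $\log(en)\le2\sqrt n\le n/A$ proves the third bound of (5.1). Under Assumption 4, that bound implies

$$\|\nabla\mathcal L(\theta)-\nabla\mathcal L_i(\theta)\|_*\le M\|x_i\|_*/n\le C\tau/\sqrt n\quad\text{for all }\theta.\tag{A.4}$$

Together with $\Gamma(U)\le6\tau^2n$, this completes (5.2).

For (5.3), we separate large and small entries, as in Adamczak et al. (2010). Let $u_1\ge\dots\ge u_n$ be the sorted entries of $|Xv|$, and let $\Gamma=\Gamma(\operatorname{supp}v)$. Let $p\le n$ be the largest positive integer with $p\log(en/p)\le\Gamma$, or $p=0$ if there is none. By (A.2),

$$\sum_{j\le p}u_j^2\le C\Gamma\|v\|^2,\qquad u_j^2\le C\log(en/j)\|v\|^2\quad(j>p).$$

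Since $\sum_{j\le n}\log^2(en/j)\le5n$, we get $\sum_{j>p}u_j^4\le Cn\|v\|^4$. This proves (5.3).

It remains to prove the lower bound in (5.4). The point $\vartheta$ is sparse with norm at most $2B$, so $\|X\vartheta\|_n\le C$. For a small constant $c$, let $I$ consist of the indices $k$ with $|x_k^\top\vartheta|>C/\sqrt c$, together with $i$ if $i\ge1$. Then $|I|\le cn+1\le2cn$.

Choose first $c$ small and then $A$ large. By (A.2), the observations in $I$ contribute at most $c_{\min}\|v\|^2/4$ to $\|Xv\|_n^2$. By (A.3), the claim holds with $\rho=\frac14c_{\min}\min_{|t|\le C/\sqrt c}\psi''(t)$. $\square$

### A.2 Proof of Lemma 5.2

We count large gradient entries, as in Xiao and Zhang (2013). Write the objective as $f+\mathcal P$, where $f$ is a convex quadratic. By (5.2) and (5.4),

$$\|\nabla f(0)\|_*=\|\nabla\mathcal L_i(\vartheta)-\zeta-H\vartheta\|_*\le C.$$

Let $\theta^+$ minimize $f+\mathcal P$ among $m$-sparse vectors. It exists by (5.4). Comparing it with $0$ gives $\frac\rho2\|\theta^+\|^2\le C\|\theta^+\|$, and hence $\|\nabla f(\theta^+)\|_*\le C$.

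Since $\lambda^2m\ge A/2$, the set

$$U=\{j:|\nabla_jf(\theta^+)|\ge\lambda/2\}\tag{A.5}$$

has fewer than $m$ elements. It contains the support of $\theta^+$, because $|p_h'|\ge\lambda/2$ away from zero.

Thus $\|\theta^+\|_0<m$, and changing any single coordinate keeps the vector $m$-sparse. So $\theta^+$ is optimal in every coordinate. As $\mathcal P$ is separable and convex, $\theta^+$ is a global minimizer.

The function $f$ is affine on the segment between any two global minimizers, so they have the same gradient $\nabla f$. All of them are therefore supported in $U$, where $f$ is strongly convex. This proves uniqueness. $\square$

### A.3 Proof of Lemma 5.3

Let $\theta^+=G_i(\theta)$, $\Delta=\theta-\theta^*$ and $\Delta^+=\theta^+-\theta^*$. Let $\widetilde H$ be the average of $\nabla^2\mathcal L_i$ on the segment from $\theta^*$ to $\theta$. For some $\xi\in\partial\mathcal P(\theta^+)$,

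$$\mu\Delta^++\xi=(\mu I-\widetilde H)\Delta-\nabla\mathcal L_i(\theta^*)+q'(\theta).\tag{A.6}$$

We have $\xi^\top\Delta^+\ge-\lambda\sqrt s\|\Delta^+\|$ and $\|q'(\theta)\|\le2B/\beta$. On the union of the supports of $\Delta$ and $\Delta^+$, the matrix $\mu I-\widetilde H$ has norm at most $\mu-\rho$. Multiplying (A.6) by $\Delta^+$ therefore gives

$$\mu\|\Delta^+\|\le(\mu-\rho)\|\Delta\|+C\tau.$$

This proves the first bound and, with Lemma 5.2, shows that $\theta^+\in\Theta$. The bound on $N$ follows by restricting (A.6) to $\operatorname{supp}(\theta^+)\setminus\mathcal S$, where $|\xi_j|\ge\lambda/2$.

Now suppose $|q''|\le2/\beta$. Subtract the optimality conditions for two inputs $\theta,\theta'\in\Theta$, and multiply by the difference of the outputs. Monotonicity of $\partial\mathcal P$ and (5.4) give

$$\mu\|G_i(\theta)-G_i(\theta')\|\le(\mu-\rho+2/\beta)\|\theta-\theta'\|.$$

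So $G_i$ is a $(1-\gamma)$-contraction of the closed set $\Theta$. Its fixed point $\bar\theta^i$ is stationary for $\mathcal L_i+\mathcal R$, and the first part gives $N(\bar\theta^i)\le C\tau$.

Finally, put $F=\mathcal L_i-\sum_jq(\theta_j)$, and take the set $U$ of (A.5) at the fixed point. Near $\bar\theta^i$, we have $|\nabla_jF|<\lambda/2$ for $j\notin U$. Since $p_h(t)\ge\lambda|t|/2$, setting these coordinates to zero strictly decreases $F+\mathcal P$, unless they are already zero. On $\mathbb R^U$, the function $F$ is strongly convex near $\bar\theta^i$. Hence $\bar\theta^i$ is a strict local minimizer. $\square$

### A.4 Proof of Lemma 5.4

The claim holds at $t=0$. Suppose it holds at $t$, and put $y=2\alpha_02^{-2^{t+1}}$. Then

$$b\alpha_t^2\le4b\alpha_0y+8b^3\epsilon^2\le\tfrac12y+\tfrac12b\epsilon,\qquad2^{-2^t-2}\alpha_t\le\tfrac14y+\tfrac14b\epsilon.$$

Hence $\alpha_{t+1}\le y+2b\epsilon$. $\square$

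## B Proof of Intermediate Results for Theorem 3.1

### B.1 Proof of Lemma 5.5

Let $Jz=g$ and $v=Dz$. The vector $v$ is sparse, and

$$v^\top g=v^\top Hv+\sum_jD_{jj}(1-D_{jj})z_j^2\ge\tfrac\rho2\|v\|^2.$$

So $\|v\|\le2\|g\|_*/\rho$. Since $z=g+v-Hv$, we get $\|z\|_*\le C\|g\|_*$. In particular, $J$ is injective. $\square$

### B.2 Proof of Lemma 5.6

The proximal map of $\mathcal P/\mu$ is $1$-Lipschitz in each coordinate. For $\theta\in\Theta$, both $G_0(\theta)$ and $G_i(\theta)$ are $m$-sparse, so (A.4) gives $\|G_0(\theta)-G_i(\theta)\|\le C\tau/\sqrt n$. Both runs start at zero and $G_0$ is a contraction. Summing a geometric series proves the first assertion.

Put $\chi=\bar\theta^0-\bar\theta^i$, $\delta=\bar z^0-\bar z^i$ and $c_i=\psi'(x_i^\top\bar\theta^0)-y_i$. Then $|c_i|\le M$ and $|\chi_j|\le|\delta_j|$. The two optimality conditions give

$$\delta-\chi=q'(\bar\theta^0)-q'(\bar\theta^i)-\big[\nabla\mathcal L_i(\bar\theta^0)-\nabla\mathcal L_i(\bar\theta^i)\big]-\frac{c_i}nx_i.\tag{B.1}$$

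By (5.1) and (5.4), it follows that $\|\delta\|_*\le C\tau/\sqrt n$.

Expand (B.1) at $\bar\theta^i$, and expand $\chi=\eta(\bar z^i+\delta)-\eta(\bar z^i)$ at $\bar z^i$. This gives

$$\bar H_i\chi+\delta-\chi=-\frac{c_i}nx_i+e_1,\qquad\chi=D_i\delta+e_2.$$

The Taylor remainders of $q'$, $\psi'$ and $\eta$ are at most $\chi_j^2/h$, $M(x_k^\top\chi)^2$ and $\delta_j^2/h$, respectively. Only indices $k\ne i$ occur, and $e_2$ is supported on $\operatorname{supp}\bar\theta^0\cup\operatorname{supp}\bar\theta^i$. By (5.1) and the definition of $\kappa_i$,

$$\|e_1\|_*+\|e_2\|\le C\kappa_i(\|\chi\|+\|\delta\|_*)\le C\kappa_i\tau/\sqrt n.$$

Substituting, we find $J_i\delta=-c_ix_i/n+e_1-(\bar H_i-I)e_2$. Lemma 5.5 then gives

$$\delta=-\frac{c_i}nJ_i^{-1}x_i+e_3,\qquad\chi=-\frac{c_i}nD_iJ_i^{-1}x_i+D_ie_3+e_2,$$

with $\|e_3\|_*\le C\kappa_i\tau/\sqrt n$.

The same lemma shows that $\|J_i^{-1}g\|_\infty\le C\|g\|$ and $|x_k^\top D_iJ_i^{-1}g|\le C\|x_k\|_*\|g\|$ for all $g$. Hence the rows of $J_i^{-1}$ have norm at most $C$, and $\|J_i^{-\top}D_ix_k\|\le C\tau\sqrt n$. Now (5.5) yields

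$$\|\delta\|_\infty\le\frac{C\Lambda_0}n+\frac{C\kappa_i\tau}{\sqrt n},\qquad\max_{k\ne i}|x_k^\top\chi|\le\frac{C\tau\Lambda_0}{\sqrt n}+C\kappa_i\tau^2.$$

Since $h\ge h_0/\sqrt n$, we obtain $\kappa_i\le C\Lambda_0/\sqrt n+C\tau\kappa_i$. The last term is absorbed into the left side. $\square$

### B.3 Proof of Lemma 5.7

Write $Y=V_t(\boldsymbol\vartheta)$, $V=V_t(\boldsymbol\theta)$ and $V^+=V_t(\boldsymbol\theta^+)$. The Newton remainder

$$r(b,u)=\psi'(b+u)-\psi'(b)-\psi''(b+u)u$$

satisfies

$$|r|\le M\min\{u^2,|u|\},\qquad|\partial_ur|\le M|u|,\qquad|\partial_br|\le Mu^2.\tag{B.2}$$

Only the last bound uses $\psi''''$. We also use the following fact: if $\phi'$ is $(1/h)$-Lipschitz, then

$$|\phi(b+u)-\phi(b)-\phi(b'+u)+\phi(b')|\le|b-b'|\,|u|/h.\tag{B.3}$$

Let $\xi^i\in\partial\mathcal P(\theta^{+,i})$ be the subgradient in the optimality condition of the $i$-th subproblem. Put

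$$\Delta^i=\theta^{+,i}-\bar\theta^i,\qquad Z^i=\theta^{+,i}+\xi^i-\bar z^i,\qquad u^i=X(\vartheta^i-\bar\theta^i),\qquad H^i=\nabla^2\mathcal L_i(\vartheta^i).$$

Then $\Delta^i=\eta(\bar z^i+Z^i)-\eta(\bar z^i)$. By Lemma 5.2 and (5.6),

$$\|u^i\|_\infty\le CY,\qquad\|X\Delta^i\|_\infty\le CV^+.$$

Subtracting the optimality condition at $\bar\theta^i$ from that of the subproblem gives

$$H^i\Delta^i+Z^i-\Delta^i=g^i,\qquad g^i:=q'(\theta^i)-q'(\bar\theta^i)-\frac1n\sum_{k\ne i}r(x_k^\top\bar\theta^i,u_k^i)\,x_k.\tag{B.4}$$

**Bound on $E_1$.** By (2.1), (5.1) and (B.2),

$$\|g^i\|_*\le CYE_1(\boldsymbol\vartheta)+2E_1(\boldsymbol\theta)/\beta.$$

Write $\Delta^i=DZ^i$, where $D$ holds the secant slopes of $\eta$ on $\operatorname{supp}\Delta^i$ and is zero elsewhere. Put $R=Y^2+V/\beta$. Lemma 5.5 gives

$$\Lambda_t\|\Delta^i\|\le\Lambda_t\|Z^i\|_*\le CR.\tag{B.5}$$

Since $\xi^0-\bar\xi^0=(I-D)Z^0$ and $\Lambda_t\ge1$, this also proves the last assertion of the lemma.

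**Bound on $E_2$.** Fix $i\ge1$ and put $W=Z^0-Z^i$. Let $U$ be the union of the supports of $\theta^{+,0},\bar\theta^0,\theta^{+,i}$ and $\bar\theta^i$, so that $|U|\le4m$. Decompose

$$\Delta^0-\Delta^i=\big[\eta(\bar z^0+Z^0)-\eta(\bar z^0+Z^i)\big]+\big[\eta(\bar z^0+Z^i)-\eta(\bar z^0)-\eta(\bar z^i+Z^i)+\eta(\bar z^i)\big].$$

The left side vanishes outside $U$. Restricting both brackets to $U$ gives $\Delta^0-\Delta^i=DW+e_4$, where $D$ now holds secant slopes on $U$ and $e_4$ is supported on $U$. By (B.3), $\|e_4\|\le\kappa_i\|Z^i\|_*$.

Subtracting the two instances of (B.4) gives

$$(H^0D+I-D)W=g^0-g^i-(H^0-H^i)\Delta^i-(H^0-I)e_4.$$

By Lemma 5.5,

$$\|\Delta^0-\Delta^i\|\le C\big(\|e_4\|+\|(H^0-H^i)\Delta^i\|_*+\|g^0-g^i\|_*\big).\tag{B.6}$$

We now multiply each term of (B.6) by $\tau\sqrt n$ and bound its contribution. We use (5.1), (B.5) and

$$\sqrt n\,\kappa_i\le C\Lambda_t,\qquad\tau\sqrt n\,\|u^0-u^i\|_n\le CY,\qquad\Lambda_t\|u^i\|_n\le CY.$$

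1. The vector $e_4$ contributes at most $C\tau R$.

2. In $(H^0-H^i)\Delta^i$, the coefficient of $x_k/n$ for $k\ne i$ is at most
$$M(\kappa_i+|u_k^0-u_k^i|)\,|x_k^\top\Delta^i|$$
in absolute value. These coefficients have $\|\cdot\|_n$ norm at most $C\kappa_i\|\Delta^i\|+CV^+\|u^0-u^i\|_n$. They contribute at most $C(\tau R+YV^+)$.

3. The term $k=i$ of $(H^0-H^i)\Delta^i$ has $\|\cdot\|_*$ norm at most $M|x_i^\top\Delta^i|\,\|x_i\|_*/n$. By (5.5) and (B.5), $|x_i^\top\Delta^i|\le CR$. This term contributes at most $C\tau^2R$.

4. In $g^0-g^i$, by (B.2), the two remainders with index $k\ne i$ differ by at most
$$CY|u_k^0-u_k^i|+C\kappa_iY|u_k^i|.$$
They contribute at most $CY^2$.

5. The remainder with $k=i$ appears only in $g^0$ and is at most $CY^2$ in absolute value. It contributes at most $C\tau^2Y^2$.

6. Split the four $q'$ terms of $g^0-g^i$ in the same way as the four $\eta$ terms above. By (2.1), (B.3) and $\|\bar\theta^0-\bar\theta^i\|_\infty\le h\kappa_i$, their sum has norm at most $2E_2(\boldsymbol\theta)/\beta+\kappa_iE_1(\boldsymbol\theta)$. It contributes at most $2V/\beta+C\tau V$.

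Taking the maximum over $i$ and adding (B.5) gives

$$V^+\le C_3\big(Y^2+(\tau+1/\beta)V+YV^+\big)$$

for some $C_3\ge1$. Set $C_1=2C_3$. If $Y\le1/C_1$, the last term is absorbed into the left side. Finally, $C_1(\tau+1/\beta)\le1/2$ for large $A$, which proves the lemma. $\square$

## C Proof of Lemma 5.8 and Proposition 3.2

### C.1 Proof of Lemma 5.8

Let $v=\vartheta-\theta^*$ and $r_k=r(x_k^\top\theta^*,x_k^\top v)$, with $r$ as in (B.2). Then

$$\nabla\mathcal L(\vartheta)-Hv=\nabla\mathcal L(\theta^*)+X^\top r/n,\qquad H=\nabla^2\mathcal L(\vartheta).$$

By Assumption 2, every set $U$ satisfies

$$\sqrt{\Gamma(U)/n}\le\mathcal E_*+\frac\lambda A|U\setminus\mathcal S|^{1/2}.\tag{C.1}$$

So (5.3), the first bound of (B.2) and $\|v\|\le B$ give $\|r\|_n\le C(N(\vartheta)^2+\mathcal E_*)$.

For some $\xi\in\partial\mathcal P(\theta^+)$, the optimality condition reads

$$H(\theta^+-\theta^\circ)+\xi-\zeta^\circ=g,\qquad g:=-\nabla\mathcal L(\theta^*)-X^\top r/n+H(\theta^*-\theta^\circ)+\zeta-\zeta^\circ.\tag{C.2}$$

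Let $F=\operatorname{supp}(\theta^+)\setminus\mathcal S$ and $U=\mathcal S\cup F$. By Lemma 5.2, $|U|\le2m$. Put $R=N(\vartheta)^2+\mathcal E_*+\|\zeta-\zeta^\circ\|$. Lemma 5.1 and (C.1) give

$$\|g_U\|\le CR+\frac CA\lambda\sqrt{|F|}.$$

Multiplying (C.2) by $\theta^+-\theta^\circ$ and using monotonicity of $\partial\mathcal P$ gives $\rho\|\theta^+-\theta^\circ\|\le\|g_U\|$. On $F$ we have $\zeta_j^\circ=0$ and $|\xi_j|\ge\lambda/2$. Restricting (C.2) to $F$ therefore gives

$$\tfrac12\lambda\sqrt{|F|}\le(1+\mu/\rho)\|g_U\|.$$

For large $A$, the last two displays imply $\lambda\sqrt{|F|}\le CR$ and $\|g_U\|\le CR$. Hence $N(\theta^+)\le CR$. $\square$

### C.2 Proof of Proposition 3.2

Take $\nu=n\sigma^2$, which lies in $[1,n/A]$. Then $\mathcal E_*\le3\sigma$.

Lemma 5.3 with $q=0$ provides a strict local minimizer $\bar\theta$ of $\mathcal L+\lambda\|\cdot\|_1$ with $N(\bar\theta)\le C\tau$. By convexity, it is the unique global minimizer. It is also a fixed point of the Phase (II) update. So Lemma 5.8 gives $N(\bar\theta)\le C(N(\bar\theta)^2+\sigma)$, and hence $N(\bar\theta)\le C\sigma$.

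The derivation of (5.8) does not use unbiasedness. It shows that every iterate $\vartheta$ after $\lceil\log_2\log_2n\rceil$ steps has $N(\vartheta)\le C\sigma$. For $v=\vartheta-\bar\theta$, both $\|v\|$ and $\sqrt{\Gamma(\operatorname{supp}v)/n}$ are then at most $C\sigma$.

Let $r_k=r(x_k^\top\bar\theta,x_k^\top v)$. Subtracting the optimality conditions and using monotonicity gives $\rho\|\theta^+-\bar\theta\|\le\|X^\top r/n\|_*$. By (5.1), (5.3) and the first bound of (B.2),

$$\|\theta^+-\bar\theta\|\le C_4\min\{\sigma\|v\|,\ \sqrt n\,\|v\|^2\}$$

for some $C_4\ge1$. Since $C_4\sigma\le\sqrt\sigma$, a further $\lceil2\log n/\log(1/\sigma)\rceil$ steps give $\|v\|\le1/n$. At that point $C_4\sqrt n\|v\|\le1/2$. Each later step replaces this quantity by at most its square, so $\lceil\log_2\log_2(1/\varepsilon)\rceil$ more steps suffice. $\square$

## D Proof of Proposition 4.1

Put $b_i=x_i^\top\theta^*$. Letting $t\to0$ in the hypothesis gives

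$$L\ge\Big|\frac1n\sum_i\psi'''(b_i)(x_i^\top v)^3\Big|$$

for every $s$-sparse unit vector $v$.

With probability tending to one, there is a first index $k$ with $b_k\in[1,2]$. On this interval, $|\psi'''|$ is bounded below by a positive constant. The coordinates of the $x_i$ outside $\mathcal S$ are independent of $(b_1,\dots,b_n)$.

For large $d/s$, each such coordinate of $x_k$ exceeds $\sqrt{\log(d/s)}$ in absolute value with probability at least $(s/d)^{2/3}$. The number that do is binomial, and its mean divided by $s$ tends to infinity. So at least $s$ of them do, with probability tending to one.

Let $v$ be the normalized restriction of $x_k$ to the $s$ coordinates outside $\mathcal S$ with the largest absolute values. Then $x_k^\top v\ge\sqrt{s\log(d/s)}$, so the $k$-th summand has size at least $c(s\ell)^{3/2}$.

Given $(b_1,\dots,b_n)$ and $x_k$, the variables $x_i^\top v$ with $i\ne k$ are independent standard normals. The remaining sum therefore has mean zero and variance at most $15n$. By Chebyshev's inequality, it is at most $\sqrt n\log n$ in absolute value with probability tending to one. Dividing by $n$ proves the claim. $\square$
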